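# A Short Self-Contained Proof of the Unbounded Transductive Local Complexity Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The Unbounded Transductive Local Complexity (UTLC) inequality of Anonymous (2027, Theorem 4.1) bounds the gap between test and training averages uniformly over a possibly unbounded class. Its proof imports a concentration theorem, which in turn rests on a modified log-Sobolev inequality. We prove UTLC from first principles. The main step places a quadratic term inside the supremum and removes it one draw at a time, so that each removed term pays for the variance of that draw. A leave-one-out comparison and one integral finish the proof. No entropy, symmetrization, contraction, or earlier concentration theorem is used. The argument also gives a stronger statement: the hypothesis on centered squares is unnecessary, and the constant falls from more than 22,000 to 400.

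## 1 Introduction

In transductive learning, a fixed sample is split at random into a training set and a test set. Local complexities (Bartlett et al., 2005) give fast rates in this model for bounded losses (Tolstikhin et al., 2014; Yang, 2026). Anonymous (2027) extends the theory to unbounded losses. The main theorem of that paper is the UTLC inequality, from which its excess-risk and kernel upper bounds are derived.

The difficult ingredient is a Bernstein-type bound for a supremum under sampling without replacement. Anonymous (2027) takes it from Yang (2026, Theorem 4.1), whose proof applies the modified log-Sobolev inequality for the swap walk and solves a two-parameter differential inequality. Up to constants, one could instead use Polaczyk (2023, Proposition 2.5). This is the shortest alternative we know, and it needs the modified log-Sobolev inequality for random transpositions, entropy duality, and two Herbst arguments. Tolstikhin et al. (2014) reduce to the inequality of Bousquet (2002). Their bound involves the expected supremum under sampling with replacement, so a further comparison would be needed here.

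**Contribution.** We replace this ingredient by an estimate with a short elementary proof. Let $S$ be a uniform $p$-subset of $\{1,\dots,n\}$, with $p\le n/2$. Let $Z=\sup_a\sum_{i\in S}a(i)$, where the functions $a$ have mean zero, variance at most $\sigma^2$, and values in $[-1/4,1/4]$. We show that

$$\log\mathbb E e^Z\le 3\,\mathbb EZ+8p\sigma^2. \tag{1.1}$$

One application of (1.1) and Markov's inequality gives UTLC.

Several of our devices are known.

- Revealing a random permutation step by step, with the continuations coupled by a transposition, goes back to Maurey (1979). Marchina (2021) uses martingales for suprema over independent samples.
- Paying a quadratic cost one coordinate at a time is the principle of infimum-convolution inequalities (Maurey, 1991; Samson, 2007). Samson (2017) treats permutations. In the resulting bound for suprema, the random quadratic term needs a second concentration argument. In our Lemma A.1 it appears only under a plain expectation.
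- Leave-one-out maximizers are standard for empirical processes (Bousquet, 2002).
- Dividing a function by its localization value plus a radius is classical (Massart & Nédélec, 2006), and our integral is a continuous form of peeling.
- The observation that variance rescaling creates a finite envelope, and the form of the radius, are due to Anonymous (2027).

## 2 Notation

Let $m,u\ge2$ be integers, $n=m+u$, $[n]=\{1,\dots,n\}$, and $p=\min\{m,u\}$. For $h:[n]\to\mathbb R$ and nonempty $T\subseteq[n]$, put

$$P_Th=\frac1{|T|}\sum_{i\in T}h(i),\qquad P_n=P_{[n]},\qquad \mathrm{Var}[h]=P_n(h-P_nh)^2.$$

We write $y_+=\max\{y,0\}$. The envelope of a class $\mathcal H$ is $B_\infty(\mathcal H)=\sup_{h\in\mathcal H}\max_i|h(i)-P_nh|$, which may be infinite.

The test set $\mathcal U$ is a uniform $u$-subset of $[n]$, and the training set $\mathcal M$ is its complement. Let $S=\mathcal U$ if $u\le m$, and $S=\mathcal M$ otherwise. Then $S$ is a uniform $p$-subset, and the test–train gap is

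$$g(h):=P_{\mathcal U}h-P_{\mathcal M}h=\pm\,c_{\rm split}(P_S-P_n)h,\qquad c_{\rm split}=\frac n{n-p}\le2, \tag{2.1}$$

with the plus sign when $u\le m$. For a sign $\eta\in\{+1,-1\}$, the Transductive Complexity (TC) of $\mathcal H$ is

$$\mathfrak R_p^\eta(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\eta\,(P_S-P_n)h.$$

## 3 Problem Setup and Summary of Main Results

### 3.1 Problem Setup

Fix a class $0\in\mathcal H\subset\mathbb R^{[n]}$ and a functional $V:\mathcal H\to[0,\infty)$ with $\mathrm{Var}[h]\le V(h)$. Put $\mathcal H(r)=\{h\in\mathcal H:V(h)\le r\}\cup\{0\}$.

Call $\psi:[0,\infty)\to[0,\infty)$ sub-root when $\psi$ is nondecreasing and $\psi(r)/\sqrt r$ is nonincreasing for $r>0$. Let $r^*$ be its positive fixed point, with $r^*=0$ if $\psi\equiv0$. The definition gives

$$\psi(r)\le\sqrt{r^*r}\qquad(r\ge r^*). \tag{3.1}$$

Our only complexity assumption is that a sub-root $\psi$ satisfies

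$$\mathfrak R_p^\eta(\mathcal H(r))\le\psi(r)\qquad(r\ge0,\ \eta=\pm1). \tag{3.2}$$

Condition (4.1) of Anonymous (2027) consists of (3.2) and one further requirement, that $\psi(r)$ also bound the positive TC of $\{(h-P_nh)^2:h\in\mathcal H(r)\}$.

### 3.2 Summary of Main Results

Theorem 4.1 is the UTLC inequality under (3.2) alone. Theorem 4.2 is the resulting bound for empirical risk minimization (ERM). Each implies the theorem with the same number in Anonymous (2027). We do not revisit the kernel applications of that paper. Table 1 compares the two proofs of UTLC.

| | Anonymous (2027) | This paper |
|---|---|---|
| Concentration step | Cited from Yang (2026) | Proved in Appendix A |
| Tools behind that step | Modified log-Sobolev inequality, two-parameter entropy argument | Exchanging two indices, $e^y\le1+y+y^2$ |
| Localization | Geometric shells for two classes | One integral |
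| Hypothesis on centered squares | Required | Not required |
| Constant | $64(4+\sqrt{219})^2$ | $400$ |

Table 1: Ingredients and conclusions of the two proofs.

## 4 Main Results

### 4.1 The UTLC Inequality

**Theorem 4.1 (UTLC Inequality).** Let $\mathcal H$ and $V$ be as in Section 3.1, and let a sub-root function $\psi$ with fixed point $r^*$ satisfy (3.2). Fix $A\ge1$, $x>0$, and $\varepsilon\in\{+1,-1\}$. With probability at least $1-e^{-x}$, every $h\in\mathcal H$ satisfies

$$\varepsilon g(h)\le\frac{V(h)}A+400A\Big(r^*+\frac xp\Big)+400\min\Big\{A(n-1)\frac{x^2}{p^2},\ B_\infty(\mathcal H)\frac xp\Big\}. \tag{4.1}$$

With probability at least $1-2e^{-x}$, the same bound holds for $|g(h)|$, simultaneously over $\mathcal H$.

**Recovery of the original statement.** The hypotheses of Anonymous (2027, Theorem 4.1) imply ours, and its conclusion is (4.1) with a larger constant.

Our hypothesis is strictly weaker. Take $\mathcal H=\{tz:t\ge0\}$ and $V=\mathrm{Var}$, where $P_nz=0$, $P_nz^2=1$, and $z^2$ is nonconstant. As Anonymous (2027, Lemma A.4) observes, the TC of the centered squares grows linearly in $r$ and has no sub-root majorant. Yet $\mathbb E(P_Sz)^2\le1/p$, so (3.2) holds with $\psi(r)=\sqrt{r/p}$.

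**Proof roadmap.** Appendices A and B contain the whole argument.

1. *Trade the exponential for a quadratic term.* Lemma A.1 bounds $\log\mathbb Ee^Z$ using the expected supremum of $\sum_{i\in S}(a+2a^2)(i)$.
2. *Remove the quadratic term.* Lemma A.2 compares that expectation with $\mathbb EZ$ by leaving out one draw. This gives (1.1).
3. *Localize.* Apply (1.1) to a fixed multiple of the functions $(h-P_nh)/(V(h)+r)$.

### 4.2 Excess Risk of the Empirical Risk Minimizer

Let $\ell_f:[n]\to\mathbb R$ be the loss of a predictor $f\in\mathcal F$. Suppose that $f_n^\star$, $\widehat f_m$, and $\widehat f_u$ minimize $P_n\ell_f$, $P_{\mathcal M}\ell_f$, and $P_{\mathcal U}\ell_f$, respectively, over $\mathcal F$. Put $g_f=\ell_f-\ell_{f_n^\star}$ and $\mathcal G_\star=\{g_f:f\in\mathcal F\}$.

**Theorem 4.2 (ERM With Unbounded Losses).** Suppose that $\mathrm{Var}[g_f]\le V_\star(g_f):=B(P_ng_f)^\theta$ for all $f\in\mathcal F$, where $B>0$ and $0<\theta\le1$. Suppose that (3.2) holds for $(\mathcal G_\star,V_\star)$ with fixed point $r_{\rm exc}$. For $x>0$, put $s=x+\log2$, $\delta=r_{\rm exc}+s/p$, $A_0=2\max\{1,B\}$, $\Phi(v)=\max\{v,v^{1/(2-\theta)}\}$, and

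$$W=\min\Big\{\Phi\Big(\delta+(n-1)\frac{s^2}{p^2}\Big),\ \Phi(\delta)+B_\infty(\mathcal G_\star)\frac sp\Big\}.$$

Then, with probability at least $1-e^{-x}$,

$$P_{\mathcal U}\big(\ell_{\widehat f_m}-\ell_{\widehat f_u}\big)\le2400\,A_0W.$$

Appendix C deduces this from Theorem 4.1.

## 5 Conclusion

UTLC follows from one exponential-moment bound, which can be proved directly by exchanging indices in the random sample. The bound has a factor 3 in front of the expected supremum, and localization absorbs this factor into the final constant. The proof also shows that first-order TC suffices for the uniform bound and for its ERM consequence.

---

**Guide to the appendix.** Section A proves (1.1), Section B proves Theorem 4.1, and Section C proves Theorem 4.2. None of the proofs invokes a result from the references.

## A Mathematical Tools

Let $1\le p\le n/2$. Draw $I=(I_1,\dots,I_p)$ uniformly without replacement from $[n]$, and let $S=\{I_1,\dots,I_p\}$. Let $\mathcal A$ be a nonempty class of functions on $[n]$ with

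$$\max_i|a(i)|\le\tfrac14,\qquad P_na=0,\qquad P_na^2\le\sigma^2\qquad(a\in\mathcal A). \tag{A.1}$$

In particular,

$$P_Ta^2\le2\sigma^2\qquad\text{whenever }|T|\ge n/2. \tag{A.2}$$

Define

$$Z=\sup_{a\in\mathcal A}\sum_{i\in S}a(i),\qquad Y=\sup_{a\in\mathcal A}\sum_{i\in S}\big(a(i)+2a(i)^2\big).$$

The next two lemmas together give (1.1). In their proofs we may assume that $\mathcal A$ is finite. Indeed, $S$ takes finitely many values. Keeping an $\epsilon$-maximizer of each supremum for each value changes $Z$ and $Y$ by at most $\epsilon$, and we then let $\epsilon\to0$. Ties between maximizers are broken by a fixed ordering of $\mathcal A$.

**Lemma A.1 (A Quadratic Term Pays For The Exponential).** $\log\mathbb Ee^Z\le\mathbb EY+4p\sigma^2$.

*Proof.* For $0\le k\le p$, put

$$L_k(a,I)=\sum_{l=1}^pa(I_l)+2\sum_{l=k+1}^pa(I_l)^2,\qquad M_k=\mathbb E\Big[\max_aL_k(a,I)\,\Big|\,I_1,\dots,I_k\Big].$$

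Then $M_0=\mathbb EY$ and $M_p=Z$. By the tower property, it suffices to prove

$$\log\mathbb E\big[e^{M_k}\,\big|\,I_1,\dots,I_{k-1}\big]\le M_{k-1}+4\sigma^2\qquad(1\le k\le p). \tag{A.3}$$

Fix $k$ and $I_1,\dots,I_{k-1}$. All expectations below are conditional on these draws. The next draw $I_k$ is uniform on the set $T$ of remaining indices, and $|T|\ge n/2$. Let $\hat a$ maximize $L_k(\cdot,I)$, and write $M_k=F(I_k)$.

**Step 1: Exchange two indices.** For distinct $i,j\in T$, exchanging the labels $i$ and $j$ maps the sequences with $I_k=i$ bijectively onto those with $I_k=j$. It changes $L_k(a,I)$ by

$$a(j)-a(i)\quad\text{if }j\notin S,\qquad\qquad 2a(i)^2-2a(j)^2\quad\text{if }j\in S.$$

Since $|a|\le1/4$, either change is at most $|a(i)-a(j)|$ in absolute value. Using $\hat a$ as a candidate for the exchanged sequence gives

$$F(i)-F(j)\le\mathbb E\big[\,|\hat a(i)-\hat a(j)|\ \big|\ I_k=i\,\big]\le\tfrac12. \tag{A.4}$$

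Therefore

$$\begin{aligned}
\mathbb E(M_k-\mathbb EM_k)^2&\overset{①}{=}\frac1{|T|^2}\sum_{i,j\in T}\big(F(i)-F(j)\big)_+^2\\
&\overset{②}{\le}\mathbb E\,\frac1{|T|}\sum_{j\in T}\big(\hat a(I_k)-\hat a(j)\big)^2\ \overset{③}{\le}\ 2\,\mathbb E\,\hat a(I_k)^2+4\sigma^2.
\end{aligned}$$

Identity ① expresses a variance through two independent copies. Inequality ② follows from (A.4) and Jensen's inequality, and ③ from $(y-z)^2\le2y^2+2z^2$ and (A.2).

**Step 2: Move the variance inside the maximum.** By (A.4), $|M_k-\mathbb EM_k|\le1/2$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$\log\mathbb Ee^{M_k}\le\mathbb EM_k+\mathbb E(M_k-\mathbb EM_k)^2\le\mathbb E\big[L_k(\hat a,I)+2\hat a(I_k)^2\big]+4\sigma^2.$$

The expression in square brackets equals $L_{k-1}(\hat a,I)$, so its expectation is at most $M_{k-1}$. This proves (A.3). □

**Lemma A.2 (Removing The Quadratic Term).** $\mathbb EY\le3\,\mathbb EZ+4p\sigma^2$.

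*Proof.* Let $\hat a$ maximize the sum of $a+2a^2$ over $S$, and let $\check a$ maximize the same sum over $S\setminus\{I_p\}$. Thus $\hat a$ depends only on the set $S$, and $\check a$ only on $I_1,\dots,I_{p-1}$. Put $\chi(y)=2y^2-y$.

**Step 1: Leave out one draw.** Adding the two optimality inequalities gives $(\hat a+2\hat a^2)(I_p)\ge(\check a+2\check a^2)(I_p)$. On $[-1/4,1/4]$, the function $y+2y^2$ is strictly increasing and $\chi$ is decreasing. Hence $\chi(\hat a(I_p))\le\chi(\check a(I_p))$. Given $S$, the index $I_p$ is uniform on $S$. Since $y+2y^2=2y+\chi(y)$, we obtain

$$\mathbb EY=2\,\mathbb E\sum_{i\in S}\hat a(i)+p\,\mathbb E\chi(\hat a(I_p))\le2\,\mathbb EZ+p\,\mathbb E\chi(\check a(I_p)). \tag{A.5}$$

**Step 2: Replace it by an unsampled index.** Draw $J$ uniformly from $S^c=[n]\setminus S$. Given $I_1,\dots,I_{p-1}$, the indices $I_p$ and $J$ have the same law. Thus

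$$\mathbb E\chi(\check a(I_p))=\mathbb E\chi(\check a(J))=\mathbb E\big[2P_{S^c}\check a^2-P_{S^c}\check a\big]\le4\sigma^2+\frac{\mathbb EZ}{n-p}.$$

The inequality uses (A.2) and $-\sum_{i\notin S}\check a(i)=\sum_{i\in S}\check a(i)\le Z$. Centering gives $\mathbb EZ\ge0$, and $p\le n-p$, so substitution into (A.5) proves the lemma. □

## B Proof of Theorem 4.1

By (2.1), there is a deterministic sign $\eta$ with $\varepsilon g(h)=c_{\rm split}\,\eta(P_S-P_n)h$ for all $h$. Put $t=x/p$ and

$$r=400\Big[A^2(r^*+t)+\min\big\{A^2(n-1)t^2,\ AB_\infty(\mathcal H)t\big\}\Big].$$

Then $r^*<r<\infty$, and the right side of (4.1) equals $(V(h)+r)/A$. Define

$$a_h=8At\,\frac{\eta\,(h-P_nh)}{V(h)+r},\qquad Z=\sup_{h\in\mathcal H}\sum_{i\in S}a_h(i)=8Ax\,\sup_{h\in\mathcal H}\frac{\eta(P_S-P_n)h}{V(h)+r}.$$

**Step 1: Verify (A.1).** Each $a_h$ has mean zero. From $\mathrm{Var}[h]\le V(h)$ and $(V(h)+r)^2\ge4rV(h)$, we get

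$$P_na_h^2\le\sigma^2:=\frac{16A^2t^2}r\le\frac t{25}.$$

If the minimum defining $r$ equals its first entry, then $n\ge4$ gives

$$a_h(i)^2\le n\sigma^2\le\frac n{25(n-1)}<\frac1{16}.$$

Otherwise, $|a_h(i)|\le8AtB_\infty(\mathcal H)/r\le1/50$. So (A.1) holds in both cases.

**Step 2: Bound the mean.** The class $\mathcal H(v)$ contains $h$ when $v\ge V(h)$, and it always contains zero. Hence, for every $h\in\mathcal H$,

$$\frac{\eta(P_S-P_n)h}{V(h)+r}=\int_{V(h)}^\infty\frac{\eta(P_S-P_n)h}{(v+r)^2}\,dv\le\int_0^\infty\frac{\sup_{h'\in\mathcal H(v)}\eta(P_S-P_n)h'}{(v+r)^2}\,dv.$$

The last numerator is nonnegative and nondecreasing in $v$. By (3.2) and (3.1), its expectation is at most $\psi(v)\le\psi(v+r)\le\sqrt{r^*(v+r)}$. Since $r\ge400A^2r^*$,

$$\mathbb EZ\le8Ax\sqrt{r^*}\int_0^\infty\frac{dv}{(v+r)^{3/2}}=16Ax\sqrt{\frac{r^*}r}\le\frac{4x}5.$$

**Step 3: Apply Markov's inequality.** By (1.1),

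$$\log\mathbb Ee^Z\le\frac{12x}5+\frac{8x}{25}\le3x.$$

Thus $Z\le4x$ with probability at least $1-e^{-x}$. On this event, $\eta(P_S-P_n)h\le(V(h)+r)/(2A)$ for all $h\in\mathcal H$. Multiplying by $c_{\rm split}\le2$ proves (4.1). A union bound over the two values of $\varepsilon$ gives the two-sided statement. □

## C Proof of Theorem 4.2

The reduction and the choice of $A$ follow Anonymous (2027, Appendix C). Note that $0<W<\infty$, and put $A=A_0\max\{1,W^{\theta-1}\}$.

**Step 1: Apply UTLC.** If $\Phi(v)\le W$, then $v\le W$ and $v\le W^{2-\theta}$, so $Av\le A_0W$. Consider the last two terms of (4.1) for $\mathcal G_\star$, with $s$ in place of $x$. If $W$ equals its first candidate, their sum is at most $400A_0W$. Otherwise it is at most $400(A_0W+W)\le600A_0W$. Also, $B/A\le W^{1-\theta}/2$. By Theorem 4.1, with probability at least $1-2e^{-s}=1-e^{-x}$,

$$|g(g_f)|\le\tfrac12W^{1-\theta}(P_ng_f)^\theta+600A_0W\qquad(f\in\mathcal F). \tag{C.1}$$

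**Step 2: Use empirical optimality.** Let $f\in\{\widehat f_m,\widehat f_u\}$ and $y=|g(g_f)|$. The nonnegative number $P_ng_f$ lies between $P_{\mathcal M}g_f$ and $P_{\mathcal U}g_f$, and one of these two averages is nonpositive. Hence $P_ng_f\le y$.

If $y>W$, then (C.1) gives $y\le y/2+600A_0W$. So $y\le1200A_0W$ in every case. Finally, $P_{\mathcal M}(\ell_{\widehat f_m}-\ell_{\widehat f_u})\le0$ yields

$$P_{\mathcal U}\big(\ell_{\widehat f_m}-\ell_{\widehat f_u}\big)\le g\big(g_{\widehat f_m}\big)-g\big(g_{\widehat f_u}\big)\le2400A_0W.\qquad\square$$
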